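# Memory of Noisy Random Boolean Circuits – a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information survives in a randomly wired layered circuit of width $N$ and depth $L$. The gates have fixed fan-in $k$ and fixed noise $0<\epsilon<1/2$, and are drawn independently of the wiring from arbitrary layer-dependent distributions. Let $Q_*=\max\{(N/L)^{1/2},N^{1/3}\}$. For $L\ge\epsilon^{-1}\ln N$ and inputs independent of the circuit, we prove that the last layer holds at most $\log_2Q_*+O(\log\log N)$ bits about the input, even for an observer who knows every wire and gate. For odd $k\ge3$, any noise below the majority threshold, and $L\le\exp(N^{o(1)})$, we construct periodic sequences of gate distributions, tuned to $N$ and $L$, that attain this bound up to $o(\log N)$. In that range the optimal memory decreases until the depth reaches $N^{1/3}$ and then stays at $(\frac13+o(1))\log_2N$ bits.

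## I. INTRODUCTION

A device built from unreliable components has to protect its intermediate results for as long as it computes. Von Neumann showed that a bit can be protected by repeated majority votes [1]. Pippenger proved that formulae tolerate only a limited amount of noise [2]. For gates with an odd number $k$ of inputs the exact limit is [3, 4]

$$\epsilon^*(k)=\frac12-\frac{2^{k-2}}{k\binom{k-1}{(k-1)/2}}.\tag{1}$$

Mozeika, Saad and Raymond [5] found the same threshold in circuits whose wiring is not designed at all. Their model has layers of $N$ noisy gates, each connected at random to the preceding layer. As $N\to\infty$, majority gates preserve one bit at any depth when $\epsilon<\epsilon^*(k)$. Makur, Mossel and Polyanskiy [6] treated the analogous model with noisy wires rigorously, and showed that a width logarithmic in the depth suffices for one bit. The functions that such circuits compute at infinite width were studied in [7].

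Here we ask how far the one-bit result of [5] can be improved by a better choice of gate distributions. With designed wiring and weak noise, $N$ components can store a number of bits proportional to $N$ [8]. For random wiring, the general bounds on information decay [9, 10] require $k(1-2\epsilon)^2<1$, which fails throughout the ordered phase. An observer who does not know the wiring can use only the magnetization [6], and its resolution limits that observer to $\frac12\log_2N+O(1)$ bits. For an observer who knows the wiring, we are not aware of an earlier sublinear bound valid for general gates at weak noise and polynomial depth.

We show that the memory of the model is governed by

$$Q_*(N,L)=\max\{(N/L)^{1/2},\,N^{1/3}\}.\tag{2}$$

Fix the fan-in and a nonzero noise level, and let the input be independent of the circuit. Beyond depth $\epsilon^{-1}\ln N$, no gate distributions and no observer retain more than $\log_2Q_*+O(\log\log N)$ bits. For odd $k\ge3$, $\epsilon<\epsilon^*(k)$ and $L\le\exp(N^{o(1)})$, suitably tuned gate distributions preserve $Q_*N^{-o(1)}$ messages.

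Section II explains informally where the cube root comes from, and Section III defines the model. Section IV develops the inequalities behind the upper bound. Section V contains the two theorems, and Section VI discusses their scope. The technical proofs are in Appendices A–D.

## II. MEMORY IN NOISY MAPS

Averaged over the wiring, the magnetization follows a one-dimensional map with noise of size $N^{-1/2}$. Braverman, Schneider and Rojas [11] observed that such a system has memory logarithmic in the inverse noise amplitude, and that a suitable map separates states down to the noise scale. This would suggest $N^{1/2}$ messages.

Bounded fan-in, however, forces the map to be a polynomial of bounded degree. The following heuristic, which is not used in the proofs, shows the effect. One layer can add only a bounded number of features to a density, so refreshing $Q$ separate levels takes about $Q$ layers. In that time each level diffuses by $(Q/N)^{1/2}$. This must be less than the spacing $1/Q$, which gives $Q\lesssim N^{1/3}$.

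Our construction refreshes one level at a time. The message is the phase of a long periodic orbit that moves through a narrow channel and then visits a critical point of the map. This is the geometry of type-I intermittency [12].

The upper bound faces a further difficulty. Once the wiring is known, the magnetization is in general neither a Markov chain nor a sufficient statistic.

## III. MODEL

We use the layered model of [5], allowing the gate distribution to depend on the layer. The state of layer $\ell$ is $S^\ell\in\{-1,1\}^N$, for $0\le\ell\le L$. Each site of layer $\ell\ge1$ independently draws two things:

- a gate $\alpha:\{-1,1\}^k\to\{-1,1\}$ from a distribution $\mathcal P_\ell$;
- $k$ sites of layer $\ell-1$, uniformly, with replacement and independently of the gate.

These choices form the disorder $G_\ell$, and $G=(G_1,\dots,G_L)$. Applying the gates to $S^{\ell-1}$ gives a vector $Z^\ell$. Flipping each entry of $Z^\ell$ independently with probability $\epsilon$ gives $S^\ell$. The distributions $\mathcal P_\ell$ may depend on $N$ and $L$.

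Put $\theta=1-2\epsilon$. Let $X_\ell$ be the number of positive spins in layer $\ell$, and let $m(\ell)=2X_\ell/N-1$ be its magnetization. Suppose that $S^0$ is independent of $G$. Given the earlier layers, and averaging over $G_\ell$, the pairs $(Z_i^\ell,S_i^\ell)$ are i.i.d. with a law that depends only on $X_{\ell-1}$. The mean of $S_i^\ell$ is $F_\ell(m(\ell-1))$, where, as in [5],

$$F_\ell(m)=\theta\sum_{s\in\{-1,1\}^k}\prod_{i=1}^k\frac{1+s_im}{2}\,\langle\alpha(s)\rangle_{\mathcal P_\ell}.\tag{3}$$

We call maps of this form *admissible*. They are polynomials of degree at most $k$, and on $[-1,1]$ they satisfy $|F|\le\theta$, $|F'|\le k$ and $|F''|\le k^2$. Write

$$p_\ell(x)=\frac{1+F_\ell(2x-1)}2\in[\epsilon,1-\epsilon],\qquad b_j(y)=\binom Njy^j(1-y)^{N-j}.$$

Then $X_\ell$ is a Markov chain that moves from $i$ to $j$ with probability $b_j(p_\ell(i/N))$.

The quantity of interest is the mutual information $I(S^0;S^L\mid G)$. It is the information available to an observer who sees the whole last layer and knows the circuit, but does not know the noise. In [5] the vector $S^0$ is sampled from an input set, and all information about that set passes through $S^0$.

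Information is measured in nats from now on. The positive constants $c,C$ may change from line to line. They depend only on $k$, $\epsilon$ and, in the construction, an accuracy parameter $\gamma$. We always take $N$ sufficiently large in terms of these parameters.

## IV. METHOD

Throughout this section $S^0$ is independent of $G$, $L\ge\epsilon^{-1}\ln N$, and

$$T=\min\{\lfloor L/2\rfloor,\lfloor N^{1/3}\rfloor\}.$$

We follow one monotone quantity backwards from the output and another forwards from the input. At some layer $\ell\le T$ both change very little, and we show that this layer is a bottleneck.

**The backward quantity.** Let $V_\ell=(S^L,G_{\ell+1},\dots,G_L)$ and define

$$J_\ell=I(S^\ell;V_\ell),\qquad A_\ell=I(X_{\ell-1};V_\ell),\qquad B_\ell=I(S^\ell;V_\ell\mid X_{\ell-1}).$$

Thus $J_0=I(S^0;S^L\mid G)$. Since $V_\ell$ depends on the past only through $S^\ell$, we have $J_\ell=A_\ell+B_\ell$. Since $G_\ell$ is independent of $S^{\ell-1}$,

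$$J_{\ell-1}=I(S^{\ell-1};V_\ell\mid G_\ell)\le I(S^{\ell-1},G_\ell;V_\ell)\le I(X_{\ell-1},Z^\ell;V_\ell)\le A_\ell+\theta B_\ell.\tag{4}$$

The last step is inequality (A1) of Appendix A, applied conditionally on $X_{\ell-1}$. It is a simple case of strong data processing for product measures [13]. A related layer-by-layer argument was used for reversible circuits in [14].

As $A_\ell\le\ln(N+1)$, equation (4) gives $J_{\ell-1}\le(1-\theta)\ln(N+1)+\theta J_\ell$. Also $J_L\le N\ln2$ and $\theta^{L-T}\le e^{-\epsilon L}\le1/N$. Hence $J_T\le\ln(2N+2)$.

Equation (4) also reads $J_{\ell-1}\le J_\ell-2\epsilon B_\ell$. Therefore

$$J_0\le A_\ell+B_\ell\quad(1\le\ell\le L),\qquad\sum_{\ell=1}^TB_\ell\le\frac{\ln(2N+2)}{2\epsilon}.\tag{5}$$

**The forward quantity.** The law $\rho_\ell$ of $X_\ell$ may oscillate rapidly. We compare it with a reference measure $\nu_\ell$ that starts flat and follows almost the same dynamics.

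Divide $[0,1]$ into $N+1$ equal bins, and let $i(x)\in\{0,\dots,N\}$ be the bin containing $x$. Separately, divide $[0,1]$ into at most $k$ intervals on which $p_\ell$ is monotone. On each of these put $y_\ell(x)=p_\ell(x)\pm x/N$, with the sign chosen so that $|y_\ell'|=|p_\ell'|+1/N$. Then

$$|y_\ell(x)-p_\ell(i(x)/N)|\le(k+1)/N.\tag{6}$$

Let $\nu_0$ be the uniform probability on $\{0,\dots,N\}$. Given $\nu_{\ell-1}$, put $\bar\nu_{\ell-1}(x)=(N+1)\nu_{\ell-1}(i(x))$. Let $f_\ell$ be the function on $[0,1]$ equal to $1/N$ plus the density of the image of $\bar\nu_{\ell-1}(x)\,dx$ under $y_\ell$. Define

$$\nu_\ell(j)=(1+N^{-2/5})\int_0^1f_\ell(y)\,b_j(y)\,dy.\tag{7}$$

We write $\operatorname{var}$ for the total variation of a real function or sequence. The next lemma is proved in Appendix B.

**Lemma 1.** *For $1\le\ell\le T$:*

*(a) $\nu_\ell$ has total mass at most $2$;*

*(b) $\nu_\ell(j)\ge\nu^-_\ell(j):=\sum_i\nu_{\ell-1}(i)\,b_j(p_\ell(i/N))+\frac1{N(N+1)}$ for every $j$;*

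*(c) $\operatorname{var}\ln f_\ell\le C\ell\ln N$.*

Part (c) is the precise form of the statement that each layer adds few features.

Put $D_\ell=\sum_j\rho_\ell(j)\ln[\rho_\ell(j)/\nu_\ell(j)]$ and $\Lambda_\ell=D_{\ell-1}-D_\ell$. We have $D_0\le\ln(N+1)$, and $D_T\ge-\ln2$ by (a). Hence

$$\sum_{\ell=1}^T\Lambda_\ell\le\ln(2N+2).\tag{8}$$

**The bottleneck.** The two quantities are linked by the following lemma, proved in Appendix C.

**Lemma 2.** *Let $1\le\ell\le T$. Then $\Lambda_\ell\ge0$. If*

$$\Lambda_\ell+B_\ell\le\Big(1+\frac1{2\epsilon}\Big)\frac{\ln(2N+2)}T,\tag{9}$$

*then $A_\ell\le\frac12\ln(N/T)+\frac32\ln\ln N+C$.*

## V. RESULTS

### A. The limit for arbitrary gate distributions

**Theorem 1.** *Fix $k\ge1$ and $0<\epsilon<1/2$. For large $N$, every $L\ge\epsilon^{-1}\ln N$, all gate distributions $\mathcal P_1,\dots,\mathcal P_L$, and every random input $S^0$ independent of $G$,*

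$$I(S^0;S^L\mid G)\le\ln Q_*(N,L)+\tfrac32\ln\ln N+C.\tag{10}$$

*If $L\ge N^4$, then (10) also holds when the law of $S^0$ is chosen as a function of $G$.*

#### 1. Inputs independent of the circuit

By (5) and (8), some $\ell\le T$ satisfies (9). For this layer $B_\ell\le C$, because $\Lambda_\ell\ge0$ and $T\ge c\ln N$. Lemma 2 and (5) give

$$J_0\le\tfrac12\ln(N/T)+\tfrac32\ln\ln N+C.$$

Since $(N/T)^{1/2}\le2Q_*$, this proves (10).

#### 2. Inputs adapted to the circuit

Let $L\ge N^4$. Consider the first $N^3$ blocks of $\lceil N^{1/3}\rceil$ consecutive layers, and write $G^{(b)}$ for the disorder in block $b$. The blocks are independent, so the chain rule gives

$$\sum_bI(S^0,G^{(<b)};G^{(b)})=\sum_bI(S^0;G^{(b)}\mid G^{(<b)})\le N\ln2.$$

Choose a block whose term is at most $N^{-2}$. Let $S$ and $S'$ be the states entering and leaving it. Then $I(S;G^{(b)})\le N^{-2}$.

By Pinsker's inequality, the law of $(S,G^{(b)},S')$ is within total variation distance $1/N$ of the law obtained when $S$ is drawn independently of $G^{(b)}$. The case already proved applies to the latter law. By the continuity bound (A2), each of $H(S'\mid G^{(b)})$ and $H(S'\mid S,G^{(b)})$ differs between the two laws by at most $2\ln2$. Finally,

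$$I(S^0;S^L\mid G)\le I(S;S'\mid G)=H(S'\mid G)-H(S'\mid S,G^{(b)})\le I(S;S'\mid G^{(b)}).$$

The right side is therefore at most $\frac13\ln N+\frac32\ln\ln N+C$. ∎

### B. Circuits that attain the limit

**Theorem 2.** *Fix an odd $k\ge3$, $0<\epsilon<\epsilon^*(k)$ and $0<\gamma<1/3$. For large $N$ and $1\le L\le\exp(N^{\gamma/2})$, there are a periodic sequence of gate distributions and*

$$Q=\lfloor N^{-\gamma}Q_*(N,L)\rfloor$$

*inputs, each of which is identified from $m(L)$ alone with error probability at most $\exp(-cN^\gamma)$. The probability is over the disorder and the noise. The distributions depend on $N$ and $L$, but their period does not.*

#### 1. The return map

We use two kinds of admissible maps.

The first is the map $F_{\rm maj}$ of the majority gate. It fixes $0$, and by (1) its slope there satisfies

$$\lambda=\theta k\,2^{1-k}\binom{k-1}{(k-1)/2}>1.$$

The second is any cubic $f(m)=\sum_{j=0}^3a_jm^j$ with $\|f\|:=\sum_j|a_j|\le\theta$. To obtain it, choose the gate $\operatorname{sgn}(a_j)\,s_1\cdots s_j$ with probability $|a_j|/\theta$. With the remaining probability choose a constant gate of uniformly random sign.

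The following lemma is proved in Appendix D.

**Lemma 3.** *For every even $q\ge4$ there are points $-\frac14<u<0<\xi<\delta<\frac14$ and a finite composition $\Phi$ of admissible maps with these properties:*

*(a) the map applied first is a cubic $f$ with $\|f\|\le\theta/2$;*

*(b) $\Phi(y)=y+O(y^q)$ near $0$;*

*(c) $\Phi'>0$ on $[u,\xi]$, and $\Phi(y)>y$ on $[u,\xi]\setminus\{0\}$;*

*(d) $\Phi(\xi)=\delta$, $\Phi'(\delta)=0$ and $\Phi(\delta)=u$.*

Fix an even $q\ge1+1/\gamma$, and let $R$ be the number of maps in $\Phi$. We repeat these $R$ layers periodically, with $f(m)$ replaced by $f(m+\tau)$. This cubic is admissible for $0\le\tau\le1/4$. In the variable $y=m+\tau$, the mean-field map over one period is $\Phi(y)+\tau$.

#### 2. A long periodic orbit

We choose $\tau$ so that the critical point $\delta$ has period $Q$. Let $\hat\Phi$ agree with $\Phi$ on $[u,\xi]$ and continue with slope $1$ to the right of $\xi$. Put

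$$y_1=u+\tau,\qquad y_{i+1}=\hat\Phi(y_i)+\tau.$$

The point $y_Q$ depends continuously on $\tau$. It is negative at $\tau=0$ and is always at least $u+Q\tau$. Hence $y_Q=\delta$ for some $\tau\in(0,1/Q]$, which we fix.

The sequence is increasing, and $\hat\Phi(y_{Q-1})<\delta$ forces $y_{Q-1}<\xi$. Thus $y_1,\dots,y_Q$ is a periodic orbit of $\Phi+\tau$.

The first positive point of the orbit is at most $\tau$. By (b), steps taken from $[0,\tau^{1/q}]$ have length at most $C\tau$. Crossing this interval takes at least $c\tau^{1/q-1}$ steps, so

$$\tau\ge c\,Q^{-q/(q-1)}.\tag{11}$$

Define the gaps $\Delta_i=y_{i+1}-y_i$ for $i<Q$, and put $\Delta_Q=\Delta_{Q-1}$. Properties (c) and (d) give

$$\Delta_i\ge\tau,\qquad\sum_{i<Q}\Delta_i\le1,\qquad\Delta_1\ge c,\qquad\Delta_{Q-1}\ge\delta-\xi.$$

For $i\le Q-2$ we have $\Delta_{i+1}=\Phi(y_{i+1})-\Phi(y_i)$. Therefore

$$\Delta_{i+1}=\Phi'(y_i)\Delta_i+O(\Delta_i^2),\qquad c\Delta_i\le\Delta_{i+1}\le C\Delta_i.\tag{12}$$

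#### 3. Stability against fluctuations

To send $i_0\in\{1,\dots,Q\}$, use an input with $|m(0)+\tau-y_{i_0}|\le1/N$. After $t$ periods the intended phase is $i_t=i_0+t$ modulo $Q$. Put

$$Y_t=m(tR)+\tau,\qquad r_t=(Y_t-y_{i_t})/\Delta_{i_t}.$$

If $R$ does not divide $L$, the observer completes the last period by applying the remaining maps to $m(L)$ exactly. The observer then takes the nearest orbit point and subtracts the number of elapsed periods from its index.

Let $e_\ell=m(\ell)-F_\ell(m(\ell-1))$, which is zero for $\ell>L$. Hoeffding's lemma gives $\mathbb E[\exp(se_\ell)\mid\text{past}]\le\exp(s^2/2N)$ for all real $s$.

Let $\Psi_\ell$ be the composition of the maps that follow layer $\ell$ within its period. Telescoping over the layers of one period gives $Y_{t+1}=\Phi(Y_t)+\tau+\zeta_t$, where

$$\zeta_t=\sum_\ell\big[\Psi_\ell(m(\ell))-\Psi_\ell(m(\ell)-e_\ell)\big]=\sum_\ell\big[a_\ell e_\ell+O(e_\ell^2)\big].$$

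Here $a_\ell=\Psi_\ell'(F_\ell(m(\ell-1)))$ is bounded and is determined by the earlier layers.

Put $\eta_t=\zeta_t/\Delta_{i_{t+1}}$ and $W=\min\{Q,L\}$, and let $\omega>0$ be a small constant. Let $\mathcal E$ be the event that every sum of at most $W$ consecutive $\eta_t$ has absolute value at most $\omega$.

The linear part of each such sum is a martingale with at most $RW$ terms and coefficients at most $C/\tau$. Its absolute value exceeds $\omega/2$ with probability at most $2\exp(-cN\tau^2/W)$. The quadratic part is at most $(CW/\tau)\max_\ell e_\ell^2$, which exceeds $\omega/2$ with probability at most $2L\exp(-cN\tau/W)$. There are at most $L^2$ sums, so

$$\Pr(\mathcal E\text{ fails})\le4L^2\exp(-cN\tau^2/W).\tag{13}$$

By (2), $Q^2W\le N^{1-2\gamma}$. Also $Q^{2/(q-1)}\le N^\gamma$. With (11) these give $N\tau^2/W\ge cN^\gamma$. Hence (13) is at most $\exp(-cN^\gamma)$.

It remains to show that decoding succeeds on $\mathcal E$. Whenever $|r_t|\le1$,

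$$r_{t+1}=\begin{cases}r_t+O(\Delta_{i_t}|r_t|)+\eta_t,&i_t<Q,\\[2pt] O(r_t^2)+\eta_t,&i_t=Q.\end{cases}\tag{14}$$

For $i_t\le Q-2$ this follows from Taylor's formula and (12). For $i_t=Q-1$ it holds because $\Delta_{Q-1}\ge c$. For $i_t=Q$ it follows from $\Phi'(\delta)=0$ and $\Delta_1\ge c$.

Initially $|r_0|\le1/(N\tau)\le2\omega$. Suppose that $|r_{t_0}|\le2\omega$. On $\mathcal E$, up to and including the next visit to phase $Q$,

$$|r_t|\le3\omega+C\sum_{t_0\le s<t}\Delta_{i_s}|r_s|.$$

The gaps in this sum add up to at most $1$. The discrete Gronwall inequality therefore gives $|r_t|\le3e^C\omega$, which is below $1$ for small $\omega$. The step out of phase $Q$ then reduces the error to at most $C(3e^C\omega)^2+\omega\le2\omega$, again for small $\omega$.

By induction, $|r_t|\le3e^C\omega$ at all times. Adjacent gaps are comparable by (12). So for small enough $\omega$, the orbit point nearest to $Y_t$ is always $y_{i_t}$. ∎

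### C. Consequences

#### 1. The capacity

Let $k\ge3$ be odd, $0<\epsilon<\epsilon^*(k)$ and $\epsilon^{-1}\ln N\le L\le\exp(N^{o(1)})$. Take the supremum over gate distributions and over input laws independent of $G$. The two theorems and Fano's inequality give

$$\sup I(S^0;S^L\mid G)=\ln Q_*(N,L)+o(\ln N).\tag{15}$$

At depth $L=N^a$, with $a>0$ fixed, the coefficient of $\ln N$ is $\max\{(1-a)/2,\,1/3\}$. For $a\ge1/3$, the smallest width that holds $n$ bits with vanishing error is therefore $8^{n+o(n)}$.

#### 2. A single gate distribution

The model of [5] uses the same distribution in every layer. This restriction can be met at the cost of a larger constant fan-in.

A composition of admissible maps of fan-ins $k_1$ and $k_2$ is admissible with fan-in $k_1k_2$. Indeed, the depth-two tree, together with the flips of its lower gates, can be drawn as one gate.

Given any $0<\epsilon<1/2$, choose an odd $k_0$ with $\epsilon<\epsilon^*(k_0)$. Then $m\mapsto\Phi(m+\tau)$ is admissible with fan-in $k_0^R$. The conclusion of Theorem 2 thus holds with period one, at a fan-in that depends only on $\epsilon$ and $\gamma$.

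#### 3. Other noise models

The permanent faults considered in [5] only change the gate distributions, so Theorem 1 covers them when $\epsilon>0$.

Under the threshold noise of [5] at inverse temperature $0<\beta<\infty$, each output value has probability at least $\epsilon'=(1-\tanh\beta k)/2$. Such a gate is a random Boolean gate followed by a flip with probability $\epsilon'$. Revealing the random gate can only help the observer. Hence the first part of Theorem 1 applies with $\epsilon'$ in place of $\epsilon$.

Some noise is necessary. Take $\epsilon=0$ and parity gates with $k\ge2$. If two states have overlap at most $1/2$ in absolute value, their successors have mean overlap at most $1/4$ in absolute value. The bound $1/2$ then persists except with probability $2e^{-N/32}$. By a union bound, $\lfloor e^{N/100}\rfloor$ random inputs remain distinct for $\lfloor e^{N/100}\rfloor$ layers with high probability. The noiseless model can therefore have memory linear in $N$.

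## VI. DISCUSSION

For odd fan-in, the ordered phase identified in [5] supports an unbounded number of bits, at every noise level up to its boundary. That number grows only logarithmically with the width. In the range covered by (15), its leading term depends neither on the noise nor on the fan-in, and knowledge of the circuit does not help the observer to increase it.

Two separate effects produce the limit. Random wiring and noise together reduce the memory from order $N$ to order $\log N$ within logarithmically many layers. Bounded fan-in then reduces the coefficient of $\log N$ from $1/2$ to $1/3$ over the next $N^{1/3}$ layers.

We have not determined the lower-order terms in (15), or the capacity at depths beyond $\exp(N^{o(1)})$. The construction extends to even $k\ge4$ with $\epsilon<\epsilon^*(k-1)$ by ignoring one input, but it does not cover $k=2$. The upper bound assumes that gates are drawn independently of the wiring. It would be interesting to know how much is gained when they are chosen after the wiring has been seen.

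## APPENDIX A: TWO INFORMATION INEQUALITIES

Both inequalities are standard, and we prove the forms used above.

**Contraction.** Let $Z_1,\dots,Z_N$ be i.i.d. spins, and let $S$ be obtained from $Z$ by independent flips with probability $\epsilon$. If $Z\to S\to V$ is a Markov chain, then

$$I(Z;V)\le\theta\,I(S;V).\tag{A1}$$

Bayes' rule gives

$$\theta':=\Pr(Z_i=1\mid S_i=1)-\Pr(Z_i=1\mid S_i=-1)=\theta\,\frac{1-\langle Z_i\rangle^2}{1-\theta^2\langle Z_i\rangle^2}\in[0,\theta].$$

We may therefore generate $Z$ from $S$ as follows. Copy the coordinates in an independent random set $U$, which contains each index with probability $\theta'$. Fill the remaining coordinates with suitably biased independent spins. Then

$$I(Z;V)\le\mathbb E_U\sum_{i\in U}I(S_i;V\mid S_{U\cap[1,i)})\le\theta'\sum_iI(S_i;V\mid S_{[1,i)})=\theta'I(S;V).$$

The second inequality uses the independence of the $S_i$. It makes $I(S_i;V\mid S_B)=I(S_i;V,S_B)$ increase with the set $B\not\ni i$.

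**Continuity.** Suppose that the laws of $(A,B)$ and $(A',B')$ are at total variation distance $d$, and that $A,A'$ take values in a set of size $n$. Then

$$|H(A\mid B)-H(A'\mid B')|\le d\ln n+\ln2.\tag{A2}$$

Couple the pairs so that they agree on an event $E$ of probability $1-d$. Then

$$H(A\mid B)\le\ln2+d\ln n+(1-d)H(A\mid B,\,E\text{ occurs}).$$

The last term is unchanged when $(A,B)$ is replaced by $(A',B')$, and is then at most $H(A'\mid B')$. Exchanging the two pairs gives the other direction.

## APPENDIX B: THE REFERENCE MEASURE

Here we prove Lemma 1. Put $\sigma=N^{-2/5}$, and recall that $\int_0^1b_j(y)\,dy=1/(N+1)$.

**(a)** The masses obey $|\nu_\ell|=(1+\sigma)(|\nu_{\ell-1}|+1/N)$. The claim follows from $T\le N^{1/3}$.

**(b)** If $p\in[\epsilon,1-\epsilon]$ and $|y-p|\le(k+1)/N$, then

$$b_j(p)\le(1+\sigma)\,b_j(y)+N^{-4}.\tag{B1}$$

For $|j-Np|>\sqrt N\ln N$, Hoeffding's inequality gives $b_j(p)\le N^{-4}$. For the other $j$, the derivative $(\ln b_j)'(x)=(j-Nx)/[x(1-x)]$ is $O(\sqrt N\ln N)$ between $p$ and $y$. So $b_j(p)/b_j(y)\le\exp(C\ln N/\sqrt N)\le1+\sigma$. This proves (B1).

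Using (6), integrate (B1) against $\bar\nu_{\ell-1}$ to obtain

$$\sum_i\nu_{\ell-1}(i)\,b_j(p_\ell(i/N))\le\nu_\ell(j)-\frac{1+\sigma}{N(N+1)}+2N^{-4}.$$

Since $\sigma/[N(N+1)]\ge2N^{-4}$, part (b) follows.

**(c)** Let $n\le k$ be the number of monotone branches of $y_\ell$. Then

$$f_\ell=\sum_{b=1}^n\Big(g_b+\frac1{nN}\Big),$$

where $g_b=(\bar\nu_{\ell-1}/|y_\ell'|)\circ y_\ell^{-1}$ on the image of branch $b$, and $g_b=0$ elsewhere.

A ratio of two sums of positive terms lies between the smallest and largest termwise ratios. Hence $\operatorname{var}\ln(g+h)\le\operatorname{var}\ln g+\operatorname{var}\ln h$ for positive functions. We apply this to the sum over branches, and again to remove the constant $1/(nN)$ inside the image of each branch. Three contributions remain.

- The variations of $\ln\bar\nu_{\ell-1}$ over the branches add up to at most $\operatorname{var}\ln\nu_{\ell-1}$, because the branches have disjoint domains.
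- The function $|y_\ell'|=|p_\ell'|+1/N$ has at most $2k$ monotone pieces and takes values in $[1/N,k+1]$. Its logarithm has variation at most $C\ln N$.
- There are at most $2k$ jumps at the ends of the images. Each is at most $C\ln N$, because $g_b\le2N(N+1)$.

Thus

$$\operatorname{var}\ln f_\ell\le\operatorname{var}\ln\nu_{\ell-1}+C\ln N.\tag{B2}$$

Next we use the variation-diminishing property of the totally positive kernel $b_j(y)$ [15, Chapter 5]. It states that if a bounded function $g$ on $(0,1)$ has at most $s$ sign changes, then so does the sequence $\int gb_j\,dy$, $j=0,\dots,N$. Zeros are ignored in both counts.

Apply this to $g=f_\ell-e^t$, for real $t$. The sequence $(N+1)\int f_\ell b_j\,dy$ crosses each level $e^t$ no more often than $f_\ell$ does. The function $f_\ell$ is semialgebraic, so it has finitely many monotone pieces. For such functions, and for sequences, the variation of the logarithm is the integral over $t$ of the number of crossings of $e^t$. Therefore

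$$\operatorname{var}\ln\nu_\ell\le\operatorname{var}\ln f_\ell.$$

Together with (B2) and $\operatorname{var}\ln\nu_0=0$, this proves (c). ∎

## APPENDIX C: THE BOTTLENECK LAYER

Here we prove Lemma 2. Fix $\ell$ and write $V=V_\ell$. Given $X_{\ell-1}$ and $X_\ell$, the state $S^\ell$ is uniform among the states with $X_\ell$ positive spins. Hence $X_{\ell-1}\to X_\ell\to V$ is a Markov chain. Denote its second kernel by $P(v|j)$.

### 1. A quadratic estimate

Let $\Omega$ consist of two copies of $[0,1]$. We equip it with a measure $\pi$, a position $y(a)$ and a kernel $K(a,j)$:

| | density of $\pi$ | $y(a)$ | $K(a,j)$ |
|---|---|---|---|
| first copy | $\bar\nu_{\ell-1}(a)$ | $y_\ell(a)$ | $b_j(p_\ell(i(a)/N))$ |
| second copy | $1/N$ | $a$ | $b_j(a)$ |

The image of $\pi$ under $y$ has density $f_\ell$, and $\pi K=\nu_\ell^-$.

In the actual circuit, let $a$ be a uniform point of bin $X_{\ell-1}$ in the first copy. Its density with respect to $\pi$ is $r(a)=\rho_{\ell-1}(i(a))/\nu_{\ell-1}(i(a))$ on the first copy, and zero on the second. Put $P(v|a)=\sum_jK(a,j)P(v|j)$. Define nonnegative vectors $\psi(j)$ and $\chi(a)$, indexed by $v$, by

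$$\psi_v(j)^2=\frac{\rho_\ell(j)}{\nu^-_\ell(j)}\,P(v|j),\qquad\chi_v(a)^2=r(a)\,P(v|a).$$

Relative to $\pi(da)K(a,j)$, the true law $P$ of $(a,X_\ell,V)$ has density $r(a)P(v|j)$. The densities $\psi_v(j)^2$ and $\chi_v(a)^2$ define two further probability laws, $P_1$ and $P_2$. Their relative entropies are

$$D(P\|P_1)=D_{\ell-1}-\sum_j\rho_\ell(j)\ln\frac{\rho_\ell(j)}{\nu_\ell^-(j)}\le\Lambda_\ell,$$

$$D(P\|P_2)=I(X_\ell;V\mid X_{\ell-1})\le B_\ell.$$

The first line uses Lemma 1(b), and it shows that $\Lambda_\ell\ge0$.

Now assume (9). The bound $\|\sqrt P-\sqrt{P_i}\|_2^2\le D(P\|P_i)$ and the triangle inequality give

$$\int\pi(da)\sum_jK(a,j)\,|\psi(j)-\chi(a)|^2\le2(\Lambda_\ell+B_\ell)\le\frac{C\ln N}T,\tag{C1}$$

where $|\cdot|$ is the Euclidean norm in $v$.

### 2. Passage to cells

Divide the range $[0,1]$ of $y$ into $\lceil\sqrt N\rceil$ equal cells. Keep only the cells that meet $[\epsilon/2,1-\epsilon/2]$. By (6), the actual position $y(a)$ always lies in one of these, and we call its index $z$. Let $\Omega_z$ be the preimage of cell $z$ in $\Omega$, and put

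$$w_z=\pi(\Omega_z),\qquad\phi_{z,v}=\sqrt{P(z,v)/w_z}.$$

Since $P(z,v)=\int_{\Omega_z}\chi_v^2\,d\pi$, the reverse triangle inequality in $L^2(\pi)$, applied for each $v$, gives

$$w_z|\psi(j)-\phi_z|^2\le\int_{\Omega_z}|\psi(j)-\chi(a)|^2\,\pi(da).$$

For adjacent cells and every $j$ it follows that

$$\min(w_z,w_{z+1})\,|\phi_z-\phi_{z+1}|^2\le2\int_{\Omega_z\cup\Omega_{z+1}}|\psi(j)-\chi(a)|^2\,\pi(da).\tag{C2}$$

At least $\sqrt N/2$ integers $j$ have $j/N$ in cell $z$. For these $j$ and for $a\in\Omega_z\cup\Omega_{z+1}$, the parameter of the binomial law $K(a,\cdot)$ is within $3/\sqrt N$ of $j/N$. It is also bounded away from $0$ and $1$. Stirling's formula then gives $K(a,j)\ge c/\sqrt N$.

Average (C2) over these $j$, sum over $z$, and use (C1). This yields

$$\sum_z\min(w_z,w_{z+1})\,|\phi_z-\phi_{z+1}|^2\le\frac{C\ln N}T.\tag{C3}$$

Any two laws $K(a,\cdot)$ from the same cell have relative entropy at most $C$, since $D(b(p)\|b(p'))\le N(p-p')^2/[p'(1-p')]$. Hence

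$$A_\ell=I(a;V)\le I(z;V)+I(a;X_\ell\mid z)\le I(z;V)+C.\tag{C4}$$

### 3. Grouping the cells

Put $s=\lfloor\sqrt T/(\ln N)^{3/2}\rfloor$. If $s=0$, the lemma follows from (C4) and $I(z;V)\le\ln\lceil\sqrt N\rceil$. Suppose that $s\ge1$.

The average of $f_\ell$ over a cell lies between its infimum and supremum there. So $\operatorname{var}\ln w\le\operatorname{var}\ln f_\ell\le CT\ln N$, by Lemma 1(c).

Group the cells into runs from left to right. Close a run when it has $s$ cells, or when $\ln w$ at the next cell differs by more than $1$ from its value at the first cell of the run. Since $T\le(N/T)^{1/2}$, the number $M$ of runs satisfies

$$M\le1+CT\ln N+\lceil\sqrt N\rceil/s\le C(N/T)^{1/2}(\ln N)^{3/2}.\tag{C5}$$

Let $z^*$ be the first cell of the run containing $z$. Weights within a run differ by a factor of at most $e^2$. The Cauchy–Schwarz inequality along each run and (C3) give

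$$h^2:=\sum_zw_z|\phi_z-\phi_{z^*}|^2\le e^2s^2\,\frac{C\ln N}T\le\frac C{(\ln N)^2}.$$

Let $\tilde P(z,v)$ be the probability law proportional to $w_z\phi_{z^*,v}^2$. Before normalization, its square root is at Euclidean distance $h$ from the unit vector $\sqrt{P(z,v)}$. After normalization the distance is at most $2h$. So the two laws are within total variation distance $2h$.

Under $\tilde P$, the variables $z$ and $V$ are independent given the run. Their mutual information is therefore at most $\ln M$. Applying (A2) to $H(z)$ and to $H(z\mid V)$ gives, under the true law,

$$I(z;V)\le\ln M+4h\ln\lceil\sqrt N\rceil+2\ln2\le\ln M+C.$$

With (C4) and (C5), this proves Lemma 2. ∎

## APPENDIX D: CONSTRUCTION OF THE RETURN MAP

Here we prove Lemma 3. A *jet* is the Taylor expansion, modulo $x^{q+1}$, of a map that fixes $0$. Products and powers of maps denote composition.

### 1. Cubics generate all jets of slope one

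This step is a semigroup version of the familiar fact that the vector fields $x^2\partial_x$ and $x^3\partial_x$ generate all $x^n\partial_x$ with $n\ge2$.

Call a finite composition of cubics $x+ax^2+bx^3$ a *word*. If $w$ is a word, then so is its rescaling $w(tx)/t$ for $t>0$. We claim that for every $n\ge2$ and each sign there is a word equal to $x\pm x^n+O(x^{n+1})$.

The cases $n=2,3$ are immediate. Let $n\ge4$ and assume the earlier cases. By composing rescaled words we can match coefficients one at a time. Hence every expansion of slope one agrees with some word modulo $x^n$.

Now work modulo $x^{n+1}$. The maps $z_a=x+ax^n$ commute with all maps of slope one, and $z_az_b=z_{a+b}$. Take $g=x+x^2$ and a word $h=x+x^{n-1}+O(x^n)$. Direct substitution gives $gh=z_{3-n}hg$.

Choose words $\tilde g,\tilde h$ that invert $g,h$ modulo $x^n$. Then $\tilde g=g^{-1}z_a$ and $\tilde h=h^{-1}z_b$ for some $a,b$. For every positive integer $r$,

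$$g^rh^r\tilde g^r\tilde h^r=z_{(3-n)r^2+(a+b)r},\qquad h^rg^r\tilde h^r\tilde g^r=z_{(n-3)r^2+(a+b)r}.$$

For large $r$ these two coefficients have opposite signs. Rescaling proves the claim.

Fix one such word for each sign and each $n\le q$. Matching the coefficients of a given jet uses at most one rescaled word for each $n$. For jets in a bounded set, the scale factors are bounded. Consequently, jets of slope one in a bounded set are realized by words of bounded length whose cubics have bounded coefficients.

### 2. Admissible maps generate all jets of positive slope

Let $\mathcal K$ be a compact set of jets of positive slope. We show that every $\Gamma\in\mathcal K$ is the jet of a composition of admissible maps fixing $0$, with the number of maps bounded in terms of $\mathcal K$.

Koenigs' theorem [16, §8] states that if $g$ is holomorphic near $0$, $g(0)=0$ and $0<|g'(0)|<1$, then $g'(0)^{-n}g^n$ converges uniformly near $0$. Applied to the local inverse of $F_{\rm maj}$, it shows that the jets of $\lambda^nF_{\rm maj}^{-n}$ are bounded.

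Put $t=\lambda^{-n}\Gamma'(0)$. The jets $t^{-1}F_{\rm maj}^{-n}\circ\Gamma$ have slope one, and they are bounded uniformly in $n$ and $\Gamma\in\mathcal K$. By step 1, each is the jet of a word $w_s\cdots w_1$ with $\|w_i\|\le A$. After padding with identity maps, the numbers $s$ and $A\ge1$ do not depend on $n$ or $\Gamma$.

Set $t_0=1$, $t_i=(\theta/A)t_{i-1}^3$ for $0<i<s$, and $t_s=t$. Fix $n$ so large that $t\le(\theta/A)t_{s-1}^3$ for all $\Gamma\in\mathcal K$. The cubics

$$\tilde w_i(x)=t_i\,w_i(x/t_{i-1})$$

satisfy $\|\tilde w_i\|\le At_i/t_{i-1}^3\le\theta$, so they are admissible. The composition $F_{\rm maj}^n\tilde w_s\cdots\tilde w_1$ has jet $\Gamma$.

### 3. The channel and the fold

By step 2, some composition $E$ of admissible maps satisfies $E(x)=x+x^q+O(x^{q+1})$. As $q$ is even, we can choose $\delta\in(0,1/4)$ such that $E'>0$ on $[-\delta,\delta]$ and $E(x)>x$ there for $x\ne0$. Then $E$ maps $[-\delta,0)$ into itself, and its iterates on that interval tend to $0$. On the positive side, the preimages $E^{-n}(\delta)\in(0,\delta)$ decrease to $0$.

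For $0\le\kappa\le1$ consider the cubic

$$f_\kappa(x)=\mu\big[v(1-v)^2-\kappa v^2(3-2v)\big],\qquad v=x/\delta.$$

Fix $\mu>0$ so small that $\|f_\kappa\|\le\theta/2$ for all these $\kappa$. We have

$$f_\kappa(0)=0,\qquad f_\kappa'(0)=\mu/\delta,\qquad f_\kappa(\delta)=-\kappa\mu,\qquad f_\kappa'(\delta)=0.$$

The inverse jets of the $f_\kappa$ form a compact set. By step 2 they are realized by compositions $H_\kappa$ of a bounded number of admissible maps. In particular $H_\kappa'(0)=\delta/\mu$, and $H_\kappa''$ is bounded on $[-1,1]$ uniformly in $\kappa$. Thus $H_\kappa(-\kappa\mu)=-\kappa\delta+O(\kappa^2)$.

Fix $\kappa>0$ small enough that this value lies in $(-\delta,0)$. The map $g=H_\kappa\circ f_\kappa$ then satisfies

$$g(x)=x+O(x^{q+1}),\qquad g'(\delta)=0,\qquad-\delta<g(\delta)<0.$$

Choose $\delta'\in(0,\delta)$ such that on $[-\delta',\delta']$ we have $g'>0$, $|g|\le\delta$, and $E(g(x))>x$ for $x\ne0$. Then choose $n\ge1$ so large that

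$$u:=E^n(g(\delta))\in(-\delta',0),\qquad E^{-n}(\delta)<g(\delta').$$

Let $\xi\in(0,\delta')$ solve $g(\xi)=E^{-n}(\delta)$, and put $\Phi=E^n\circ g$.

Properties (a), (b) and (d) hold by construction. For $y\in[u,\xi]$, all the points $g(y),E(g(y)),\dots,E^n(g(y))$ lie in $[-\delta,\delta]$. Hence $\Phi'(y)>0$, and $\Phi(y)\ge E(g(y))>y$ unless $y=0$. This is (c). ∎
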